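# Converting Arbitrary Two-Sample Tests into Conditional Tests When the Density Ratio Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the density ratio of the covariates is known, any marginal two-sample test yields a conditional two-sample test. We determine the cost of this conversion when the ratio is only known to lie in a class. For every test that uses the true ratio to redraw the group labels of $m$ observations, we construct a test that does not know the ratio and has nearly the same power function. Up to logarithms, the uniform error is $\sqrt m$ times the Rademacher complexity of the class, and $m$ can be almost half the sample size. Apart from overlap, nothing is assumed about the covariate distribution, the response or the test statistic. Converted permutation tests have finite-sample level. For convex classes and $m$ proportional to the sample size, we prove an essentially matching lower bound. In $s$-sparse logistic models of dimension $d$, every test can be converted when $s\log d\ll\sqrt n$, up to logarithms, a threshold previously associated with debiased linear statistics. We also show that no test-independent resampling scheme can achieve this.

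## 1 Introduction

### 1.1 Problem Setup

Conditional two-sample testing asks whether a response $Y$ has the same law given covariates $X$ in two populations. Lee, Cha and Kim (2024) proved that no valid test has power without further assumptions. They proposed to use the covariate density ratio $r_X$ to pass to a marginal two-sample problem, and they analyzed two statistics with an estimated ratio. Their classifier test needs a mean squared error of smaller order than the reciprocal of the test-set size. Their quadratic-time kernel test is computed on $O(\sqrt n)$ observations. We ask whether the passage can be made for *every* marginal test, on a constant fraction of the data, and what must be known about $r_X$ for this to be possible.

Let $Z=1$ mark the first population and $Z=0$ the second. Algorithm 1 of Lee et al. (2024) turns two samples of comparable sizes into i.i.d. triples while discarding a vanishing fraction. We therefore start from $2n$ i.i.d. triples $(X_i,Y_i,Z_i)$ on standard Borel spaces and test
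$$H_0:\ Y\perp\!\!\!\perp Z\mid X.$$
Knowledge of $r_X$ is expressed through the propensity score $e(x)=\mathbb P(Z=1\mid X=x)$. For equal group sizes, $e=r_X/(1+r_X)$.

Fix $c_0\in(0,1/2)$ and a class $\mathcal F$ of measurable functions with values in $[c_0,1-c_0]$. For measurability, we assume that each member is a pointwise limit of a sequence from a fixed countable subclass. The model $\mathcal P(\mathcal F)$ consists of all laws of $(X,Y,Z)$ with $e\in\mathcal F$.

**Definition 1.** An *oracle test* is a measurable $[0,1]$-valued function $\psi$ of $m$ quadruples $(X_i,Y_i,Z_i,\tilde Z_i)$. Its power function $\pi_\psi(P)$ is its expectation when the triples are i.i.d. from $P$ and, given the triples, the labels $\tilde Z_i\sim\mathrm{Bernoulli}(e(X_i))$ are independent.

Every marginal two-sample test gives an oracle test, by the device of von Neumann (1951). Keep the triples with $Z_i\ne\tilde Z_i$, and call the result the *thinned sample*. For $z\in\{0,1\}$,
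$$\mathbb P(Z=z,\ \tilde Z\ne z,\ X\in dx,\ Y\in dy)=e(x)\{1-e(x)\}\,P_X(dx)\,P(dy\mid x,Z=z).$$
The two thinned groups thus have the same covariate law, with density proportional to $e(1-e)$ with respect to $P_X$. Their joint laws agree exactly when $H_0$ holds, so any marginal test can be applied to them. Definition 1 also covers model-X tests that compare $Z$ with a knockoff copy (Candès et al., 2018).

We study the *conversion error*
$$\mathcal E_{n,m}(\mathcal F)=\sup_\psi\ \inf_\phi\ \sup_{P\in\mathcal P(\mathcal F)}\big|\mathbb E_P\phi-\pi_\psi(P)\big|,$$
where $\phi$ ranges over randomized tests based on the $2n$ triples alone. If it is small, every level and power guarantee of every oracle test is available without the oracle.

### 1.2 An Overview of Our Results

A class *shatters* $x_1,\dots,x_k$ with margin $\gamma$ if there are $t_1,\dots,t_k$ such that, for each $\sigma\in\{-1,1\}^k$, some member $f$ satisfies $\sigma_j\{f(x_j)-t_j\}\ge\gamma$ for all $j$. Let $\gamma_k$ be the supremum of the margins with which the convex hull of $\mathcal F$ shatters $k$ points, and put
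$$\Lambda_n=\max_{1\le k\le n}\sqrt k\,\gamma_k.$$
Let $\mathfrak R_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}n^{-1}\sum_i\epsilon_if(x_i)$ be the worst-case Rademacher complexity, where the $\epsilon_i$ are independent fair signs. A standard argument (Lemma 1) gives
$$\Lambda_n\le2\sqrt n\,\mathfrak R_n.\tag{1}$$

Our main result, Theorem 3, shows that for every class and every $m\le(1-\kappa)n$, with $\kappa>0$ fixed,
$$\mathcal E_{n,m}(\mathcal F)\lesssim\sqrt{m/n}\;\Lambda_n(\log n)^{3/2}+n^{-1}\lesssim\sqrt m\,\mathfrak R_n(\log n)^{3/2}+n^{-1}.$$
Plugging in an estimate $\hat e$ gives instead a bound of order $\sqrt m\,\|\hat e-e\|_2$. For $m\asymp n$, that bound does not vanish even in parametric models. We replace the radius of the uncertainty set by its Rademacher complexity, which can be smaller by a factor of order $\sqrt n$.

Two hardness results complement the upper bound. Theorem 1 shows that $\Lambda_n$ is the right quantity for convex classes when $m\asymp n$. Theorem 2 shows that the conversion has to depend on the test. It exhibits a class for which $\mathcal E_{n,m}\to0$, although every attempt to simulate the thinned sample has total variation error tending to one.

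### 1.3 Literature Review

Existing guarantees for arbitrary statistics mostly rely on approximating the law of a whole resampled data set. Berrett et al. (2020) bound the excess type I error of conditional randomization and permutation tests by a total variation distance. Bordino and Berrett (2025) bound the excess error of their density ratio permutation test in terms of the estimation error. Thams et al. (2023) transfer the level and power of an arbitrary test through a resample of size $o(\sqrt n)$. In parametric models, conditioning on exact or approximate sufficient statistics gives validity for any statistic (Rosenbaum, 1984; Barber and Janson, 2022), but it need not preserve the power function.

Weaker conditions are known for particular statistics. These include the generalized covariance measure (Shah and Peters, 2020), the distilled randomization test (Niu et al., 2024), and the debiased form (Chen and Lei, 2025) of the rank statistic of Hu and Lei (2024). For one linear functional, a complexity bound on a single nuisance function can suffice (Athey et al., 2018; Hirshberg and Wager, 2021; Wang and Shah, 2024). These arguments use the algebraic form of the statistic. Theorem 3 reaches comparable conditions for statistics that need not be smooth, stable or asymptotically linear.

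Several tools in our proof are borrowed.

- The duality step is the classical comparison of experiments by testing problems (Torgersen, 1991).
- Exchanging one observation at a time follows the interpolation method (Bayati et al., 2013; Abbe and Montanari, 2015) and the tensorization of the less-noisy order (Polyanskiy and Wu, 2017).
- Lemma 4 is a variant of the optimistic rates of Srebro et al. (2010).

The new step is Theorem 4. It compares two independent random designs simultaneously over all testing problems, including problems chosen after the designs are seen.

## 2 Hardness Results

In this section $Y$ is real-valued. We first show that a loss of order $\Lambda_n$ cannot be avoided, even by a test that only aims to be valid and as powerful as the oracle.

**Theorem 1.** *Let $\mathcal F$ be convex, $\alpha\in(0,1/2]$, $\kappa\in(0,1)$, $n\ge2$ and $\kappa n\le m\le n$. Some level-$\alpha$ marginal test, applied to the thinned sample, gives an oracle test $\psi$ with the following property. Every test $\phi$ based on $2n$ triples satisfies*
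$$\sup_{P\in\mathcal P(\mathcal F)\cap H_0}(\mathbb E_P\phi-\alpha)+\sup_{P\in\mathcal P(\mathcal F)}\{\pi_\psi(P)-\mathbb E_P\phi\}\ \ge\ c\min\Big\{1,\max_{2\le k\le n}\sqrt k\,\gamma_k\Big\},$$
*where $c>0$ depends only on $c_0,\alpha,\kappa$. In particular, $\mathcal E_{n,m}(\mathcal F)$ is at least half the right-hand side.*

The maximum differs from $\Lambda_n$ only by omitting $k=1$. That term cannot be included, because a class of constant functions has conversion error zero.

A natural way to convert all tests at once is to manufacture a data set with the oracle's distribution. Lee et al. (2024) suggest a resampling approach of this kind. The next result shows that the thinned sample cannot be manufactured, even for a very small class.

**Theorem 2.** *Let $d=n^2$, $b=\{\log n/(16n)\}^{1/2}$, and*
$$\mathcal F=\{x\mapsto 1/2+bx_j:\ 1\le j\le d\}\quad\text{on }\{-1,1\}^d.$$
*Then $\Lambda_n\le n^{-1/2}\log n$. Let $\kappa n\le m\le n$ with $\kappa>0$ fixed, and consider any sequence of randomized rules that map $2n$ triples to a list of triples. The supremum over $\mathcal P(\mathcal F)$ of the total variation distance between the output and the thinned sample from $m$ triples tends to one.*

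For this same class, Theorem 3 gives $\mathcal E_{n,m}=O\{n^{-1/2}(\log n)^{5/2}\}$ whenever $m\le(1-\kappa)n$.

## 3 Approach via Power Matching

### 3.1 Algorithm and Guarantees

The first half of the data determines how often the oracle would reject under each candidate propensity score. We use the labels in the second half to estimate this rejection probability, almost without bias, by a number in $[0,1]$. The variance of the estimate does not matter, since only its mean enters the power function.

**Algorithm 1 (Power matching).** The inputs are the $2n$ triples, the class $\mathcal F$ and an oracle test $\psi$.

1. For $f\in\mathcal F$, let $U(f)$ be the expected value of $\psi$, with the data held fixed, under the following scheme. Draw $m$ of the first $n$ triples without replacement, and give them independent labels $\tilde Z_i\sim\mathrm{Bernoulli}(f(X_i))$.
2. For $z\in\{0,1\}^n$, let $p_f(z)=\prod_{i=1}^nf(X_{n+i})^{z_i}\{1-f(X_{n+i})\}^{1-z_i}$. Choose $g:\{0,1\}^n\to[0,1]$ to minimize
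$$\sup_{f\in\mathcal F}\Big|\sum_zg(z)p_f(z)-U(f)\Big|.\tag{2}$$
Among the minimizers, take the one of least Euclidean norm.
3. Reject with probability $\phi=g(Z_{n+1},\dots,Z_{2n})$.

To describe the error, fix the covariates. For $0\le i,j\le n$, define an experiment $\mathsf E_{ij}$ with parameter $f$ as follows. Independently draw a uniform ordered list of $i$ distinct indices from the first half and one of $j$ distinct indices from the second half. Give each listed index $l$ an independent $\mathrm{Bernoulli}(f(X_l))$ label. The outcome $\omega$ consists of the lists and labels, and has probability $p^{ij}_f(\omega)$.

For a finitely supported signed measure $\nu$ on $\mathcal F$ with total variation norm $\|\nu\|$, put
$$N_{ij}(\nu)=\sum_\omega\Big|\int p_f^{ij}(\omega)\,d\nu(f)\Big|,\qquad\Delta=\frac12\sup_{\|\nu\|\le1}\{N_{m0}(\nu)-N_{0n}(\nu)\}.$$
The quantity $\Delta\ge0$ is a function of the observed covariates. It measures how much better two priors on $\mathcal F$ can be distinguished by $m$ labels from the first half than by all labels from the second.

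**Theorem 3.** *Let $\kappa\in(0,1)$, $n\ge2$ and $1\le m\le(1-\kappa)n$. There is a constant $C$, depending only on $c_0$ and $\kappa$, such that the following statements hold with*
$$\varepsilon_{n,m}=C\big\{\sqrt{m/n}\;\Lambda_n(\log n)^{3/2}+n^{-1}\big\}.$$

*(a) For every oracle test $\psi$ and every $P\in\mathcal P(\mathcal F)$, Algorithm 1 satisfies $|\mathbb E_P\phi-\pi_\psi(P)|\le\varepsilon_{n,m}$.*

*(b) Let $\alpha\in(0,1)$. Suppose that, for all $f\in\mathcal F$ and all fixed $(x_i,y_i)_{i\le m}$, the mean of $\psi$ is at most $\alpha$ when all the $Z_i,\tilde Z_i$ are independent $\mathrm{Bernoulli}(f(x_i))$ variables. Then $\phi^*=\alpha\phi/(\alpha+\Delta)$ has level $\alpha$ over $\mathcal P(\mathcal F)\cap H_0$. Moreover, $|\mathbb E_P\phi^*-\pi_\psi(P)|\le(1+\alpha^{-1})\varepsilon_{n,m}$ for all $P\in\mathcal P(\mathcal F)$.*

The condition in (b) holds for any permutation test on the thinned sample. Indeed, under the stated law the retained labels are independent fair coins given the set of retained indices. Sample complexity bounds for marginal testing therefore carry over.

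**Corollary 1.** *Let $\mathcal A\subseteq\mathcal P(\mathcal F)$. Suppose that a level-$\alpha$ permutation test with $m_0$ observations per group has power at least $1-\beta$ against the two thinned populations of every $P\in\mathcal A$. For $\delta>0$, there is a level-$\alpha$ test of $H_0$ in $\mathcal P(\mathcal F)$ with power at least $1-\beta-\delta$ on $\mathcal A$ whenever*
$$n\ge C(c_0,\alpha,\delta)\,m_0\{1+\Lambda_n^2(\log n)^3\}.$$

### 3.2 Comparison of Random Designs

Theorem 3 follows by duality from a statement that involves neither $\psi$ nor the responses.

**Theorem 4.** *Under the conditions of Theorem 3, $\mathbb E\Delta\le\varepsilon_{n,m}$ for i.i.d. covariates from any distribution.*

The supremum in $\Delta$ is over all pairs of priors, which is too large a family for a direct covering argument. However, the gain from one additional label depends on the two posteriors only through their relative mass and their mean functions. These functions lie in the convex hull of $\mathcal F$, which has the same Rademacher complexity as $\mathcal F$.

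After smoothing total variation, the gain becomes the square of a Lipschitz function of these quantities. Averages of such squares over the two halves agree up to a factor close to one and an additive term of order $\Lambda_n^2/n$, ignoring logarithms. The factor is absorbed by taking slightly more labels from the second half. The additive terms accumulate over $m$ steps, and undoing the smoothing takes a square root.

### 3.3 Examples

The class may be built from an independent pilot sample. Applying Theorem 3 conditionally then adds $\mathbb P(e\notin\mathcal F)$ to the error bounds and to the level. We assume $c_0\le e\le1-c_0$ throughout. In the first three examples, candidates are truncated to this range, which does not increase $\mathfrak R_n$.

**Example 1 (The rate $n^{-1/4}$).** Suppose $\mathcal F$ consists of $\exp(H)$ functions within uniform distance $\rho$ of a pilot estimate. The maximal inequality for finite classes and (1) give $\Lambda_n\le2\rho\sqrt{2H}$. Under the usual relation $H\lesssim n\rho^2$ between entropy and estimation error, $\Lambda_n\lesssim\sqrt n\,\rho^2$. Hence $\rho=o\{n^{-1/4}(\log n)^{-3/4}\}$ suffices to convert every test with $m\asymp n$. The plug-in bound requires $\rho=o(n^{-1/2})$.

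**Example 2 (Sparse logistic models).** Let $x\in[-1,1]^d$ and $\operatorname{logit}e(x)=x^\top\theta$, with $s$ nonzero coefficients. Suppose a pilot satisfies $\|\hat\theta-\theta\|_1\le\rho$ with probability tending to one, for a known $\rho\asymp s\sqrt{(\log d)/n}$. This is the lasso rate under standard design conditions (van de Geer, 2008). Let $\mathcal F$ correspond to the $\ell_1$ ball of radius $\rho$ about $\hat\theta$. The contraction inequality gives $\mathfrak R_n\le\rho\sqrt{2\log(2d)/n}$, so
$$\varepsilon_{n,m}\lesssim\frac{s\log d}{\sqrt n}(\log n)^{3/2}.$$

**Example 3 (Neural networks).** Let $\|x\|_2\le1$ and $\operatorname{logit}e(x)=\sum_ja_j(w_j^\top x)_+$, with $\sum_j|a_j|\,\|w_j\|_2\le A$. Contraction gives $\mathfrak R_n\le2A/\sqrt n$, and hence $\Lambda_n\le4A$. By Corollary 1, conditional testing needs at most a factor $O\{1+A^2(\log n)^3\}$ more observations than marginal permutation testing. This holds for every width, dimension and covariate law, with no pilot.

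**Example 4 (Hölder classes).** Let $e$ lie in a Hölder ball of order $\tau>d/2$ on $[0,1]^d$. Let $\mathcal F$ consist of the members of this ball with values in $[c_0,1-c_0]$ that lie within uniform distance $\rho$ of a pilot. The ball has uniform metric entropy $O(\gamma^{-d/\tau})$ at scale $\gamma$ (Kolmogorov and Tikhomirov, 1959). Thus $\gamma_k\le\min(\rho,Ck^{-\tau/d})$ and $\Lambda_n\lesssim\rho^{1-d/(2\tau)}$. Any polynomial rate for the pilot suffices.

## 4 Conclusion

Any marginal two-sample test can be made conditional, on a constant fraction of the data, at a cost governed by the complexity of the class of propensity scores. The result holds in models where the oracle's data cannot be simulated.

Our guarantee is statistical. Problem (2) is convex but has $2^n$ variables, and we do not provide an efficient algorithm. The upper and lower bounds differ by a logarithmic factor when $m\asymp n$, and we have no matching lower bound for $m=o(n)$. It also remains open whether the factor of two in sample size can be removed for marginal tests.

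## A Proofs

**Notation.** We write $\mathcal C$ for the convex hull of $\mathcal F$, write $Qh=\int h\,dQ$, and set $\operatorname{sign}(0)=0$. Constants $c,C$ may change between lines and depend only on the parameters allowed in the statement being proved.

### A.1 Proof of Theorem 1

As in Shah and Peters (2020), we imitate alternatives by a mixture of null distributions. Let $\mathcal F$ shatter $x_0,\dots,x_k$ with margin $\bar\gamma>0$ around $t_0,\dots,t_k$, where $1\le k\le n-1$. Put $\gamma=\min(\bar\gamma,k^{-1/2})$. It suffices to prove the lower bound $c\gamma\sqrt k$ with a test $\psi$ that does not depend on these choices.

**(i) Construction.** Let $w=ak/n$, with $a\in(0,1)$ to be chosen. Give $X$ mass $w/k$ at each of $x_1,\dots,x_k$ and the remaining mass at $x_0$. At $x_0$, let $Y=0$ and $Z\sim\mathrm{Bernoulli}(t_0)$.

For $\sigma\in\{-1,1\}^k$ and $j\ge1$, let $Y\in\{-1,1\}$ have mean $\sigma_j/2$ given $X=x_j$. Define
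$$P^0_\sigma(Z=1\mid x_j,y)=t_j+\gamma\sigma_j,\qquad P^1_\sigma(Z=1\mid x_j,y)=t_j+\tfrac23\gamma(y-\sigma_j/2).$$
Both probabilities lie in $[t_j-\gamma,t_j+\gamma]\subseteq[c_0,1-c_0]$. The propensity scores at $x_j$ are $t_j+\gamma\sigma_j$ and $t_j$, respectively. By Lemma 1(i), both laws belong to $\mathcal P(\mathcal F)$, and $P_\sigma^0$ satisfies $H_0$.

**(ii) The mixtures are close.** Let $M^0,M^1$ be the laws of the $2n$ triples when $\sigma$ is uniform. Given the covariates, the data at different points $x_j$ are independent under each mixture. At a point with $j\ge1$ that is observed once, both mixtures make $Y$ a fair sign and give
$$\mathbb P(Z=1,Y=y)=t_j/2+\gamma y/4.$$
They therefore agree there, and they also agree at $x_0$.

At a point observed $l\ge2$ times, convexity and the bound $\mathrm{KL}\{\mathrm{Ber}(p),\mathrm{Ber}(p')\}\le(p-p')^2/\{p'(1-p')\}$ show that the divergence is at most $8l\gamma^2/c_0$. Let $N$ count the observations at repeated points among $x_1,\dots,x_k$. Then $\mathbb EN\le4n^2w^2/k=4a^2k$.

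Write $\chi(x)=\min(x,\sqrt x)$. Since $N$ is an integer, $\mathbb E\sqrt N\le\chi(\mathbb EN)$. Pinsker's inequality, applied given the covariates, yields
$$\mathrm{TV}(M^0,M^1)\le C\gamma\,\chi(a^2k)\le C\sqrt a\,\gamma\,\chi(ak).\tag{3}$$

**(iii) The oracle has power.** Let $S$ be the sum of $(2Z_i-1)\operatorname{sign}(Y_i)$ over the thinned sample, and put $\psi=\alpha\{1+\operatorname{sign}(S)\}$. When the two thinned populations agree, $S$ is symmetric and $\pi_\psi=\alpha$.

Under $P^1_\sigma$, a triple contributes a nonzero term with probability between $c_0w$ and $w/2$. Its expected contribution is $\mathbb E\{(Z-\tilde Z)Y\}=w\gamma/2$. Thus $S$ is a sum of a binomial number $L$ of independent signs, each with mean at least $\gamma$. The mean $\mu=\mathbb EL$ satisfies $c_0\kappa ak\le\mu\le k$.

For a sum of $l\ge1$ independent signs with mean $u$, the derivative in $u$ of its expected sign is $l\{\mathbb P(S'=0)+\mathbb P(|S'|=1)/2\}$, where $S'$ omits one term. By Stirling's formula this is at least $c\sqrt l$ for $0\le u\le1/(2\sqrt l)$. Hence $\mathbb E\{\operatorname{sign}(S)\mid L\}\ge c\min(1,\gamma\sqrt L)$.

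The Paley–Zygmund inequality gives $\mathbb P\{L\ge\max(1,\mu/2)\}\ge c\min(1,\mu)$. Since $\gamma^2k\le1$, we obtain
$$\pi_\psi(P_\sigma^1)\ge\alpha+c\gamma\,\chi(ak).\tag{4}$$

The constants in (3) and (4) do not depend on $a$. Choose $a$ so that the bound in (3) is at most half the excess in (4). Averaging over $\sigma$ shows that the left-hand side in Theorem 1 is at least $c\gamma\chi(ak)/2\ge ca\gamma\sqrt k/2$. ∎

### A.2 Proof of Theorem 2

The bound on $\Lambda_n$ follows from (1) and $\mathfrak R_n\le b\sqrt{2(\log d)/n}$.

Let $X$ be uniform, let $J$ be uniform on $\{1,\dots,d\}$, and set $e(x)=1/2+bx_J$. Let $Y=h(X,Z)$, where the values $h(x,z)$ are independent uniform variables on $[0,1]$. This defines a prior on $\mathcal P(\mathcal F)$. Call a list of triples *good* if the following conditions hold:

- it has at least $m/4$ entries, with distinct covariates;
- every entry satisfies $y=h(x,z)$;
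- the average of $(2z-1)x_J$ over the list is at most $b$.

Here $e(1-e)=1/4-b^2$ is constant. The thinned sample therefore has $\mathrm{Binomial}(m,1/2-2b^2)$ entries, with uniform covariates and independent fair labels. Since $mb^2\to\infty$, it is good with probability tending to one.

Now consider the output of a rule. If $(x,z)$ was not observed, then $h(x,z)$ is uniform given the data and the output. Almost surely, a good output thus consists of observed triples. They are indexed by a set $A\subseteq\{1,\dots,2n\}$ with $|A|\ge m/4$, which can be chosen as a function of the data and the output.

Put $W_{ij}=(2Z_i-1)X_{ij}$. Let $\mathbb E_0$ refer to the same model with $b=0$, under which the $W_{ij}$ are independent fair signs. Given $J=j$, the likelihood ratio of the data is $L_j=\prod_{i=1}^{2n}(1+2bW_{ij})$. The probability of a good output is therefore at most
$$\mathbb E_0\max_{|A|\ge m/4}\ \frac1d\sum_{j=1}^dL_j\,\mathbb 1\Big\{\frac1{|A|}\sum_{i\in A}W_{ij}\le b\Big\}.\tag{5}$$
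For fixed $A$ the summands are i.i.d. Their mean is the probability that an average of $|A|$ signs with mean $2b$ is at most $b$. By Hoeffding's inequality, this is at most $\exp(-mb^2/8)$.

There are at most $4^n$ sets $A$, and $\mathbb E_0L_j^2=(1+4b^2)^{2n}\le\sqrt n$. Symmetrization and the maximal inequality for finite classes bound (5) by
$$\exp(-mb^2/8)+C\big(n\,\mathbb E_0L_1^2/d\big)^{1/2}\le\exp(-mb^2/8)+Cn^{-1/4}\to0.$$
The total variation distance, averaged over the prior, therefore tends to one. ∎

### A.3 Proof of Theorem 3 and Corollary 1

Condition on the first $n$ triples and on all covariates. Then $U(f)=\sum_\omega\Psi(\omega)p_f^{m0}(\omega)$ for some $[0,1]$-valued function $\Psi$ that does not depend on $f$.

The objective (2) equals the supremum over $\|\nu\|\le1$ of $\int\{U(f)-\sum_zg(z)p_f(z)\}\,d\nu(f)$. This expression is affine in each of $g$ and $\nu$, and $g$ ranges over a compact convex set. By the minimax theorem, the minimum of (2) is
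$$\sup_{\|\nu\|\le1}\Big\{\int U\,d\nu-\sum_z\Big(\int p_f(z)\,d\nu(f)\Big)_+\Big\}.$$
Since $x_+=(|x|+x)/2$, the subtracted sum equals $\{N_{0n}(\nu)+\nu(\mathcal F)\}/2$. Similarly, $\int U\,d\nu\le\{N_{m0}(\nu)+\nu(\mathcal F)\}/2$. The minimum is thus at most $\Delta$.

Under our conditioning, $g$ is fixed and $(Z_{n+1},\dots,Z_{2n})$ has law $p_e$. The conditional mean of $\phi$ is therefore within $\Delta$ of $U(e)$. Also, $\mathbb E_PU(e)=\pi_\psi(P)$. Part (a) now follows from Theorem 4.

For (b), condition on all covariates and on $Y_1,\dots,Y_n$. Under $H_0$, the labels are independent $\mathrm{Bernoulli}(e(X_i))$ variables, so the conditional mean of $U(e)$ is at most $\alpha$. The conditional mean of $\phi$ is then at most $\alpha+\Delta$, and that of $\phi^*$ is at most $\alpha$. The second claim follows from (a), Theorem 4 and $|\phi-\phi^*|\le\Delta/\alpha$.

For Corollary 1, each triple enters a given thinned group with probability at least $c_0/2$. Take $m=\lceil C'm_0\rceil$, with $C'=C'(c_0,\delta)$ large. By Chebyshev's inequality, both groups have at least $m_0$ members with probability at least $1-\delta/2$. On that event, let $\psi$ apply the permutation test to $m_0$ randomly chosen members of each group. Otherwise let it accept.

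Under $H_0$, the split of the chosen indices is uniform given their union and all $(X_i,Y_i)$. Hence (b) applies with $\kappa=1/2$. The assumed sample size gives $m\le n/2$ and $(1+\alpha^{-1})\varepsilon_{n,m}\le\delta/2$. ∎

### A.4 Proof of Theorem 4

Define $\lambda>1$ by $\lambda^{-8}=1-\kappa$, and put $q=\lambda^{-6}$ and $T=\lfloor n/\lambda\rfloor$.

**(i) Smoothing.** For $\eta\in(0,1]$, define a norm on $\mathbb R^2$ by
$$\Phi(u,v)=\{(u-v)^2+\eta^2(u+v)^2\}^{1/2},$$
and set
$$G(s,a,b)=\Phi\big(sa,(1-s)b\big)+\Phi\big(s(1-a),(1-s)(1-b)\big)-\Phi(s,1-s).$$
The triangle inequality gives $G\ge0$ on all of $\mathbb R^3$. Let
$$\mathcal H=\big\{x\mapsto\sqrt{\eta\,G(s,a(x),b(x))}:\ s\in[0,1],\ a,b\in\mathcal C\big\}.$$

Fix the covariates and a nonzero $\nu=\nu_+-\nu_-$ with $\|\nu\|\le1$. For an outcome $\omega$ of $\mathsf E_{ij}$, let $u_\omega=\int p_f^{ij}(\omega)\,d\nu_+$ and $v_\omega=\int p_f^{ij}(\omega)\,d\nu_-$. Put $D(i,j)=\sum_\omega\Phi(u_\omega,v_\omega)$. Then
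$$N_{ij}(\nu)\le D(i,j)\le N_{ij}(\nu)+\eta.\tag{6}$$

**(ii) The gain from one label.** Let $s_\omega=u_\omega/(u_\omega+v_\omega)$, and define the posterior means
$$a_\omega=u_\omega^{-1}\int f\,p_f^{ij}(\omega)\,d\nu_+(f),\qquad b_\omega=v_\omega^{-1}\int f\,p_f^{ij}(\omega)\,d\nu_-(f).$$
If a denominator vanishes, use any member of $\mathcal F$ instead. Both functions lie in $\mathcal C$. Let $h_\omega\in\mathcal H$ correspond to $(s_\omega,a_\omega,b_\omega)$. Let $A_\omega$ and $B_\omega$ be the empirical distributions of the unlisted covariates in the first and second halves.

To pass from $\mathsf E_{ij}$ to $\mathsf E_{i+1,j}$, we append an unlisted index $l$ from the first half and its label. For labels 1 and 0, the pair $(u_\omega,v_\omega)$ becomes, respectively,
$$\frac{\big(u_\omega a_\omega(X_l),\ v_\omega b_\omega(X_l)\big)}{n-i}\qquad\text{and}\qquad\frac{\big(u_\omega\{1-a_\omega(X_l)\},\ v_\omega\{1-b_\omega(X_l)\}\big)}{n-i}.$$
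The same calculation applies in the second half. By homogeneity of $\Phi$,
$$\begin{aligned}D(i+1,j)-D(i,j)&=\eta^{-1}\sum_\omega(u_\omega+v_\omega)\,A_\omega h_\omega^2,\\ D(i,j+1)-D(i,j)&=\eta^{-1}\sum_\omega(u_\omega+v_\omega)\,B_\omega h_\omega^2.\end{aligned}$$
In particular, $D$ is nondecreasing in each argument.

The measures $A_\omega,B_\omega$ depend on the lists but not on the labels. Let $\xi_{ij}$ be the average, over the lists, of $\sup_{h\in\mathcal H}(qA_\omega h^2-B_\omega h^2)_+$. Summing $u_\omega+v_\omega$ over the labels gives $\|\nu\|$ times the probability of the lists. Hence
$$q\{D(i+1,j)-D(i,j)\}-\{D(i,j+1)-D(i,j)\}\le\xi_{ij}/\eta.\tag{7}$$
The right-hand side does not depend on $\nu$.

For $i<m$, $j<T$ and fixed lists, the unlisted covariates form i.i.d. samples of sizes at least $\kappa n$ and $(1-\lambda^{-1})n$. Write
$$qA_\omega h^2-B_\omega h^2=\lambda^{-6}(A_\omega h^2-\lambda^3P_Xh^2)+\lambda^{-3}(P_Xh^2-\lambda^3B_\omega h^2).$$
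Lemma 4 then gives, with a constant independent of $\eta$,
$$\mathbb E\xi_{ij}\le\zeta:=C\{\Lambda_n^2(\log n)^3/n+n^{-4}\}.\tag{8}$$

**(iii) Interpolation.** Let $J_t$ be the minimum of $m$ and the number of successes in the first $t$ of a sequence of independent $\mathrm{Bernoulli}(q)$ trials. Write $\mathbb E_J$ for expectation over these trials only, and put $d_t=\mathbb E_JD(J_t,T-t)$. For $0\le t<T$ and $j=T-t-1$,
$$\begin{aligned}d_{t+1}-d_t&=\mathbb E_J\big[q\,\mathbb 1\{J_t<m\}\{D(J_t+1,j)-D(J_t,j)\}-\{D(J_t,j+1)-D(J_t,j)\}\big]\\&\le\eta^{-1}\mathbb E_J\big[\mathbb 1\{J_t<m\}\,\xi_{J_t,j}\big].\end{aligned}$$
We used (7) when $J_t<m$, and monotonicity of $D$ when $J_t=m$.

At the endpoints, (6), monotonicity and $N_{m0}(\nu)\le1$ give
$$d_0\le D(0,n)\le N_{0n}(\nu)+\eta,\qquad d_T\ge N_{m0}(\nu)-\mathbb P(J_T<m).$$
Sum over $t$ and take the supremum over $\nu$ to obtain
$$2\Delta\le\eta+\mathbb P(J_T<m)+\eta^{-1}\sum_{t<T}\mathbb E_J\big[\mathbb 1\{J_t<m\}\,\xi_{J_t,T-t-1}\big].$$

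We have $q\sum_{t<T}\mathbb P(J_t<m)=\mathbb EJ_T\le m$. Since $qT\ge\lambda^{-7}n-1$ and $m\le\lambda^{-8}n$, Hoeffding's inequality gives $\mathbb P(J_T<m)\le C/n$. Taking expectations over the covariates and using (8),
$$2\,\mathbb E\Delta\le\eta+C/n+m\zeta/(q\eta).$$
If $m\zeta\le1$, choose $\eta=\sqrt{m\zeta}$. Otherwise use $\Delta\le1$. In both cases $\mathbb E\Delta\le C(\sqrt{m\zeta}+n^{-1})$, which is the required bound. ∎

## B Supporting Lemmas

The first lemma collects two standard facts.

**Lemma 1.** *(i) If a convex class shatters $x_1,\dots,x_k$ with margin $\gamma$ around $t$, then its restriction to these points contains $t+[-\gamma,\gamma]^k$. (ii) Inequality (1) holds.*

*Proof.* For (i), take the convex hull of $2^k$ functions that witness the shattering. After subtracting $t$, its support function at $y$ is at least $\gamma\|y\|_1$. This is the support function of the cube, so the hull contains the cube.

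For (ii), suppose $\mathcal C$ shatters $k\le n$ points with margin $\gamma$. Repeat each point $l=\lfloor n/k\rfloor\ge n/(2k)$ times. Adding further points cannot decrease the expected supremum of the Rademacher sum, and passing to the convex hull does not change it. Khintchine's inequality gives $n\mathfrak R_n\ge k\gamma\sqrt{l/2}\ge\gamma\sqrt{nk}/2$. ∎

**Lemma 2** (Alon et al., 1997, Lemma 3.5, in a weaker form). *Let $\gamma\in(0,1)$. Suppose a class of $[0,1]$-valued functions on $N$ points shatters at most $k$ of them with margin $\gamma/4$. Then it has a uniform $\gamma$-cover of log-cardinality at most $C(1+k)\log^2(2N/\gamma)$, where $C$ is universal.*

The remaining lemmas use the notation of Section A.4.

**Lemma 3.** *The function $\sqrt{\eta G}$ is Lipschitz on $K=[0,1]\times[c_0,1-c_0]^2$, with a constant depending only on $c_0$. It vanishes when $a=b$.*

*Proof.* The second claim follows from homogeneity of $\Phi$.

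For the first, write $\Phi(z)=\|Mz\|_2$ for a matrix $M$ with $\|M\|\le\sqrt2$. Where $u+v>0$, the gradient of $\Phi$ has norm at most $\sqrt2$. Its Hessian has norm at most $2/\Phi\le2/\{\eta(u+v)\}$.

On $K$, each of the three arguments of $\Phi$ in $G$ has coordinate sum at least $c_0$. These sums stay above $c_0/2$ within some distance $\rho=\rho(c_0)\in(0,1)$ of $K$. The arguments are polynomials in $(s,a,b)$, so on this neighborhood $\|\nabla G\|\le C$ and $\|\nabla^2G\|\le C/\eta$.

Put $L=C/(\rho\eta)$. For $z\in K$, the point $z-\nabla G(z)/L$ is within distance $\rho$ of $z$. Taylor's theorem gives
$$0\le G\big(z-\nabla G(z)/L\big)\le G(z)-\|\nabla G(z)\|^2/(2L).$$
For every $\delta>0$, the gradient of $\sqrt{G+\delta}$ therefore has norm at most $\sqrt{L/2}$ on the convex set $K$. Letting $\delta\downarrow0$ proves the claim. ∎

**Lemma 4.** *Let $P_k$ be the empirical distribution of $k\le n$ independent draws from $P_X$, and let $\lambda>1$. Then both*
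$$\mathbb E\sup_{h\in\mathcal H}(P_kh^2-\lambda^3P_Xh^2)_+\qquad\text{and}\qquad\mathbb E\sup_{h\in\mathcal H}(P_Xh^2-\lambda^3P_kh^2)_+$$
*are at most $C\{\Lambda_n^2(\log n)^3/k+n^{-4}\}$, where $C$ depends only on $c_0$ and $\lambda$.*

*Proof.* By dominated convergence, we may restrict $\mathcal H$ to a countable subclass. Let $P_k'$ be the empirical distribution of an independent sample $X_1',\dots,X_k'$. By Jensen's inequality and symmetry, both expectations are at most
$$\mathbb E\sup_{h\in\mathcal H}(P_kh^2-\lambda^3P_k'h^2)_+.$$

**(i) Covering.** Any $a,b\in\mathcal C$ satisfy $|a-b|\le2\gamma_1$. By Lemma 3, every $h\in\mathcal H$ is thus bounded by $t_1=C\gamma_1\le C\min(1,\Lambda_n)$. Put $t_0=n^{-2}$. If $t_1\le t_0$, the result is immediate.

Among any $2n$ points, $\mathcal C$ shatters at most $2\Lambda_n^2/\gamma^2$ with margin $\gamma$. For $t\in[t_0,t_1]$, cover $a$ and $b$ by Lemma 2, and place $s$ on a grid. Lemma 3 then gives a uniform cover of $\mathcal H$ on any $2k$ points, with radius $(\lambda-1)t/2$ and cardinality $N_t$ satisfying
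$$\log(1+N_t)\le C(1+\Lambda_n^2/t^2)(\log n)^2\le C\Lambda_n^2(\log n)^2/t^2.\tag{9}$$

**(ii) One level.** Define
$$V_t=\sup_{h\in\mathcal H}\{P_k(h>\lambda t)-\lambda P_k'(h>t)\}_+.$$
Condition on the unordered pairs $\{X_i,X_i'\}$, and fix a cover of the above kind on these points. If $\bar h$ is the center assigned to $h$, the set $S=\{\bar h>(1+\lambda)t/2\}$ satisfies
$$\{h>\lambda t\}\subseteq S\subseteq\{h>t\}$$
on the $2k$ points. Hence $kV_t$ is at most the largest positive part, over at most $N_t$ sets $S$, of
$$\sum_{i=1}^k\{\mathbb 1_S(X_i)-\lambda\mathbb 1_S(X_i')\}.$$

For fixed $S$, the summands are conditionally independent. Each is either a nonpositive constant or takes the values $1$ and $-\lambda$ with equal probability. Since $\lambda>1$, there is $\tau=\tau(\lambda)>0$ with $\{\exp(\tau)+\exp(-\lambda\tau)\}/2\le1$. The conditional expectation of $\exp(\tau kV_t)$ is therefore at most $1+N_t$. By Jensen's inequality and (9),
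$$\mathbb EV_t\le C\Lambda_n^2(\log n)^2/(kt^2).$$

**(iii) Integration.** For every $h\in\mathcal H$,
$$P_kh^2=\lambda^2\int_0^{t_1}2t\,P_k(h>\lambda t)\,dt\le\lambda^2t_0^2+\lambda^3P_k'h^2+\lambda^2\int_{t_0}^{t_1}2t\,V_t\,dt.$$
Subtract $\lambda^3P_k'h^2$, and take the positive part, the supremum and the expectation. Since $\int_{t_0}^{t_1}dt/t\le C\log n$, the stated bound follows. ∎
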